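# On the large sample theory of a penalised likelihood joint model for longitudinal and partly interval-censored data – a short proof of consistency and a corrected limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Webb, Zou, Lo and Ma fit a joint model for longitudinal covariates and partly interval-censored event times by maximising over all parameters, the random effects among them. We give a one-paragraph proof of their consistency theorem. A single least squares inequality replaces their three lemmas, and two of their hypotheses are dropped. We also examine their asymptotic normality statement, which is normalised by the total number of measurements. One of its hypotheses fails for almost every value of the true parameter, and its conclusion fails in regular models. A corrected limit law, with two rates of convergence, is proved from explicit conditions on the model.

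## 1 Introduction

Clinical studies often follow a noisy biomarker together with an event, such as disease progression, that can be detected only at scheduled visits. Joint models link the two through a latent trajectory for each patient (Tsiatis and Davidian, 2004). The random effects describing that trajectory are usually integrated out, and Zeng and Cai (2005) give large sample theory for this approach under right censoring.

Webb et al. (2024) estimate the random effects directly, so the number of parameters grows with the sample. Their Proposition D.1 states that the longitudinal fixed and random effects are estimated consistently. We treat it as their main theorem, since all three of their lemmas serve its proof. These lemmas are an argmax theorem on varying metric spaces, a uniform bound on the penalty and a uniform law of large numbers. We know of no other proof. Their Proposition D.2 states a normal limit for the fixed parameters, with its conditions and derivation largely referred to Li et al. (2003).

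In this article we prove Proposition D.1 in full, under weaker assumptions. The proof compares the likelihood at the estimate and at the truth, and observes that only a low-dimensional projection of the noise enters the comparison. This device is the standard "basic inequality" of least squares theory (van de Geer, 2000; Rigollet, 2015, Chapter 2). Our contribution is to notice that it suffices here.

Proposition D.2 needs a correction. We show that it is vacuous as printed, in a sense made precise below, and prove a replacement. The closest earlier work is Ning et al. (2024, Theorem 1), on penalised quasi-likelihood in generalised linear mixed models. The sum-to-zero identity for the estimated random effects appears there, as do the centring and the form of the variance that we obtain for the longitudinal fixed effects. The treatment of the survival parameters follows classical M-estimation (van der Vaart, 1998, Chapter 5). The general vacuity result is an instance of the superefficiency phenomenon of Le Cam (1953).

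Sections 2 and 3 describe the model and the estimator, Section 4 states the results, and Section 5 discusses their scope. Assumptions and proofs are in Supplementary Sections A and B. The proof of the main theorem opens Section B and uses no lemma.

## 2 Model setup

We work in the setting of Assumption E.1(i)–(v) of Webb et al. (2024). Bases and variances are known, the fixed and random effects share a basis, and the smoothing parameters are zero. Each of $n$ individuals has $k=k_n\to\infty$ measurements, and $N=nk$.

Individual $i$ has the trajectory
$$z_i(t)=B(t)u_i,\qquad u_i=\alpha+\kappa_i\in\mathbb R^d,$$
where $B(t)$ is the $q\times d$ block diagonal matrix of basis functions. The random effects $\kappa_i$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. True values carry an asterisk.

The trajectory is measured at fixed times $t_{i1},\dots,t_{ik}$, with independent $\mathcal N(0,\sigma_\varepsilon^2I_q)$ errors that are independent of the random effects. Stack the measurements into $y_i$ and the matrices $B(t_{ia})$ into $X_i$, dividing both by $\sigma_\varepsilon$. Then
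$$y_i=X_iu_i^*+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,I_{qk}).$$

The event time $Y_i$ has hazard
$$h_i(t)=h_0(t)\exp\{x_i^\top\beta+\gamma^\top B(t)u_i\},\qquad h_0(t)=\sum_{j=1}^m\theta_j\psi_j(t),\quad \psi_j\ge0,$$
and cumulative hazard $H_i$. It is known to lie between observed times $t_i^L\le t_i^R$. We put $\vartheta=(\beta,\gamma,\theta)$ and $\zeta=(\vartheta,\alpha)$.

We write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation given the sequence $\kappa^*$ of true random effects. The symbols $o_P$, $O_P$ and $\xrightarrow{d}$ refer to $\mathbb P_*$, for almost every $\kappa^*$, as $n\to\infty$. Averages are written $\langle a_i\rangle=n^{-1}\sum_{i=1}^na_i$, and $\bar\kappa=\langle\kappa_i^*\rangle$.

## 3 Penalised likelihood estimation

The survival log-likelihood of individual $i$ is $l_i(\vartheta,u_i)=f_i-H_i(t_i^L)$, where
$$
f_i=\begin{cases}
\ln h_i(t_i^L)&\text{for an exact event time},\\
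0&\text{under right censoring},\\
\ln\big(1-e^{-\{H_i(t_i^R)-H_i(t_i^L)\}}\big)&\text{under left or interval censoring}.
\end{cases}
$$
Up to an additive constant, the criterion of Webb et al. is
$$
l(\zeta,\kappa)=\sum_{i=1}^n\Big\{l_i(\vartheta,u_i)-\tfrac12\|y_i-X_iu_i\|^2-\tfrac12\kappa_i^\top\Sigma^{-1}\kappa_i\Big\}.\tag{3.1}
$$
The estimate $(\hat\zeta,\hat\kappa)$ is a measurable maximiser of (3.1) over a set containing the true value, and $\hat u_i=\hat\alpha+\hat\kappa_i$. We measure estimation error and fitting error by
$$
D_n(\alpha,\kappa)=\|\alpha-\alpha^*\|^2+\big\langle\|\kappa_i-\kappa_i^*\|^2\big\rangle,\qquad
Q_n(\alpha,\kappa)=\frac1{2N}\sum_{i=1}^n\|X_i(u_i-u_i^*)\|^2 .
$$

## 4 Asymptotic results

Labels beginning with D or E refer to Webb et al. (2024). Assumptions A.1–A.3 are stated in Section A below.

**Proposition 4.1 (main theorem).** *Under Assumptions A.1 and A.2, for almost every $\kappa^*$ and every $\xi>0$,*
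$$
\mathbb P_*\big(\|\hat\alpha-\alpha^*\|^2>\xi\big)\to0,\qquad
\mathbb P_*\Big(\frac1n\sum_{i=1}^n\|\hat\kappa_i-\kappa_i^*\|^2>\xi\Big)\to0 .
$$

*Remark 4.1.* This contains Proposition D.1, whose hypotheses imply A.1 and A.2 (Remark A.1). Neither the design bound E.2 nor the bound on the radii of the parameter sets in E.1(vi) is needed. The number $k$ may grow arbitrarily slowly.

The next result replaces A.1 and A.2 by explicit conditions. The matrices $J$ and $W$ are defined in Assumption A.3.

**Proposition 4.2.** *Suppose that Assumption A.3 holds.*

*(a) We have $D_n(\hat\alpha,\hat\kappa)=O_P(k^{-1}+\|\bar\kappa\|^2)=o_P(1)$.*

*(b) If $n/k^2\to0$, then*
$$
\begin{pmatrix}\sqrt n\,(\hat\vartheta-\vartheta^*)\\ \sqrt N\,(\hat\alpha-\alpha^*-\bar\kappa)\end{pmatrix}
\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}J^{-1}&0\\0&W\end{pmatrix}\right).
$$

The condition in (b) covers the regime of Li et al. (2003), in which $n$ and $k$ grow at the same rate.

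In contrast, Proposition D.2 concludes that, for a vector $b$ and a matrix $V$ depending on $\kappa^*$,
$$
\mathbb P_*\big\{\sqrt N(\hat\zeta-\zeta^*)\le c\big\}-\mathbb P\big\{\mathcal N(b\sqrt{n/k},V)\le c\big\}\to0\quad\text{for all }c.\tag{4.1}
$$
One of its hypotheses, Assumption E.5, is that the maximiser $(\zeta_n^\circ,\kappa_n^\circ)$ of $\mathbb E_*l$, with $\alpha$ and $\kappa$ unrestricted, satisfies
$$
\zeta_n^\circ-\zeta^*=o(N^{-1/2})\quad\text{for almost every }\kappa^*.\tag{4.2}
$$
Any ties are understood to be broken by a measurable rule depending only on the criterion.

**Proposition 4.3.**

*(a) Fix $\vartheta^*$ and any design. Suppose that the conditional law of the data depends on $(\alpha^*,\kappa^*)$ only through $u_1^*,\dots,u_n^*$. Then (4.2) fails for Lebesgue-almost every $\alpha^*$.*

*(b) If Assumption A.3 holds and $n/k^2\to0$, then (4.2) fails, whatever the value of $\alpha^*$.*

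*(c) If Assumption A.3 holds and $n=O(k)$, then for almost every $\kappa^*$, (4.1) fails for every choice of $b$ and $V$.*

*Remark 4.2.* More measurements sharpen each trajectory, but they add no event times. The simulations of Webb et al. agree with this. In their first table, with $n=1000$ and 70% events, the Monte Carlo standard error of $\hat\beta$ is 0.063 with an average of five measurements per individual and 0.062 with twenty. A $\sqrt N$ rate would halve it.

## 5 Discussion and concluding remarks

Consistency comes from a count of dimensions. The fitted measurements lie in a space of dimension at most $nd$, so fitting noise gains only $O_P(n)$ in log-likelihood. A fixed error in the trajectories costs an amount of order $nk$. The proof uses only the first two moments of the measurement errors. It also avoids the uniform bound on $\kappa_i^\top\Sigma^{-1}\kappa_i$ used in the proof of Lemma E.2, which an infinite Gaussian sequence does not satisfy.

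We do not claim a proof of Proposition D.2 in every case covered by its wording. Proposition 4.3 shows that it holds vacuously for almost every $\alpha^*$, whatever the conditions imported from Li et al. (2003) require, and that its conclusion is false in regular models. Proposition 4.2(b) is a different statement under different assumptions. It gives no limit law when $k=O(\sqrt n)$. Like the original theory, our results leave aside estimated variance components, growing bases and active constraints on $\theta$.

# Supplementary Material

## A Assumptions and Lemmas

**Assumption A.1.** The positive part of $R_n=\sum_{i=1}^n\{l_i(\hat\vartheta,\hat u_i)-l_i(\vartheta^*,u_i^*)\}$ is $o_P(N)$.

**Assumption A.2.** For almost every $\kappa^*$, the estimate $(\hat\alpha,\hat\kappa)$ lies in a non-random set $\mathcal S_n$ with the following property. For each $\xi>0$ there is $\upsilon>0$ such that, for all large $n$, $D_n>\xi$ implies $Q_n>\upsilon$ on $\mathcal S_n$.

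*Remark A.1.* Assumption E.3 says that the supremum of $|\sum_il_i|$ over the parameter set is $o_P(N)$. Since $R_n$ is at most twice this supremum, A.1 follows.

Assumption E.1(vi) places the estimate in a product set $\mathcal S_n$. Assumption E.4 is the implication in A.2 on that set, with $M_n(\alpha^*,\kappa^*)-M_n(\alpha,\kappa)$ in place of $Q_n$, where
$$M_n(\alpha,\kappa)=\text{const}-\frac1{2N}\sum_i\mathbb E_*\|y_i-X_iu_i\|^2 .$$
The two quantities are equal, because $\mathbb E_*\|y_i-X_iu_i\|^2=qk+\|X_i(u_i-u_i^*)\|^2$. So A.2 follows as well.

The rest of this section is used only for Propositions 4.2 and 4.3.

**Assumption A.3 (regular model).**

1. The maximisation is over all $\alpha$ and $\kappa$, and over $\vartheta$ in a compact convex set $\Theta$ on which every $\theta_j>0$. The point $\vartheta^*$ is interior to $\Theta$.
2. The $\|x_i\|$ and the finite endpoints $t_i^L,t_i^R$ are bounded by a constant $\tau$. The functions $B$ and $\psi_j$ are bounded on $[0,\tau]$.
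3. The records $(u_i^*,x_i,t_i^L,t_i^R)$ form an i.i.d. sequence, independent of the measurement errors. Censoring is independent: we observe which cell of a random partition of $(0,\infty]$ into intervals and points contains $Y_i$, and this partition is independent of $Y_i$ given $(x_i,u_i^*)$.
4. The function $L(\vartheta)=\mathbb E\{l_1(\vartheta,u_1^*)-l_1(\vartheta^*,u_1^*)\}$ has $\vartheta^*$ as its only maximiser on $\Theta$. With $s_i=\nabla_\vartheta l_i(\vartheta^*,u_i^*)$, the matrix $J=\mathbb E\,s_1s_1^\top$ is nonsingular.
5. The matrices $W_i=k(X_i^\top X_i)^{-1}$ exist and are bounded uniformly in $i$ and $n$, and $\langle W_i\rangle\to W$.

*Remark A.2.* These conditions can be met. Take $q=d=m=1$ and $B=\psi_1=1$, let $x_i$ be Bernoulli$(1/2)$ and independent of $\kappa_i^*$, and inspect each individual once, at time 1. The survival part is then a complementary log-log regression on $(1,x_i,u_i^*)$, and $W_i=\sigma_\varepsilon^2$.

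Below, $C$ denotes a constant that does not depend on $i$ or $n$ and may change from line to line.

**Lemma A.1.** *Under Assumption A.3 there is $C_0\ge1$ such that, with $G(u)=C_0e^{C_0\|u\|}$, the following hold almost surely for all $\vartheta\in\Theta$ and $u,v\in\mathbb R^d$.*

*(a) Every partial derivative of $l_i(\vartheta,u)$ of order one, two or three is at most $G(u)$ in modulus.*

*(b) $l_i(\vartheta,v)-l_i(\vartheta,u)\le G(u)\|v-u\|$.*

By (b), $l_i(\vartheta,v)$ has an upper bound linear in $\|v\|$, so the maximum of (3.1) is attained. Let $\tilde u_i=(X_i^\top X_i)^{-1}X_i^\top y_i$ be the individual least squares estimate, and write
$$e_i=\tilde u_i-u_i^*\sim\mathcal N(0,W_i/k),\qquad r_i=\hat u_i-\tilde u_i .$$

**Lemma A.2.** *Under Assumption A.3, $\hat\alpha=\langle\hat u_i\rangle$, and for all large $n$,*
$$k^4\big\langle\|r_i\|^4\big\rangle\le C\big\langle G(\tilde u_i)^4\big\rangle .$$

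## B Proofs

**Proof of Proposition 4.1.** Stack the $u_i$ into $u$ and the $\epsilon_i$ into $\epsilon$. Let $\Pi$ be the orthogonal projection onto the column space of $X=\operatorname{diag}(X_1,\dots,X_n)$. Put $w=X(\hat u-u^*)$ and $K_n=\frac12\sum_i\kappa_i^{*\top}\Sigma^{-1}\kappa_i^*$. Expand the square in $l(\hat\zeta,\hat\kappa)\ge l(\zeta^*,\kappa^*)$ and discard the non-negative penalty at $\hat\kappa$. Since $w=\Pi w$, this gives
$$
\tfrac12\|w\|^2\le(\Pi\epsilon)^\top w+K_n+R_n\le\tfrac14\|w\|^2+\|\Pi\epsilon\|^2+K_n+R_n .
$$
Hence
$$
Q_n(\hat\alpha,\hat\kappa)=\frac{\|w\|^2}{2N}\le\frac2N\big(\|\Pi\epsilon\|^2+K_n+R_n\big).
$$
Here $\mathbb E_*\|\Pi\epsilon\|^2=\operatorname{rank}X\le nd$, and $K_n/n\to d/2$ for almost every $\kappa^*$ by the strong law. As $n/N\to0$, Markov's inequality and Assumption A.1 give $Q_n(\hat\alpha,\hat\kappa)=o_P(1)$. By Assumption A.2, for large $n$,
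$$
\mathbb P_*\{D_n(\hat\alpha,\hat\kappa)>\xi\}\le\mathbb P_*\{Q_n(\hat\alpha,\hat\kappa)>\upsilon\}\to0.\qquad\blacksquare
$$

The remaining proofs concern Propositions 4.2 and 4.3.

**Proof of Lemma A.1.** On $\Theta$ we have $\psi_j\le Ch_0$. So for $t\le\tau$, and every partial derivative $\partial$ in $(\vartheta,u)$ of order at most three,
$$|\partial h_i(t)|\le C(1+\|u\|)^3h_i(t),\qquad \|\nabla_uh_i(t)\|\le Ch_i(t).$$
Integration in $t$ gives the same relative bounds for $H_i(t_i^L)$ and, when $t_i^R$ is finite, for $H_i(t_i^R)-H_i(t_i^L)$. Also $H_i(t_i^L)\le Ce^{C\|u\|}$.

Except under right censoring, $f_i=F(\Lambda)$, where $\Lambda$ is $h_i(t_i^L)$ or $H_i(t_i^R)-H_i(t_i^L)$, and $F(s)$ is $\ln s$ or $\ln(1-e^{-s})$ respectively. Almost surely $\Lambda>0$ at the true value, and hence for all $\vartheta\in\Theta$ and all $u$. Since $F'(s)$ is $1/s$ or $1/(e^s-1)$, the functions $s^jF^{(j)}(s)$, $j=1,2,3$, are bounded on $(0,\infty)$.

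By the chain rule, each derivative of $f_i$ is a sum of terms $\Lambda^jF^{(j)}(\Lambda)$ multiplied by $j$ ratios of the form $\partial\Lambda/\Lambda$. It is therefore bounded by a polynomial in $\|u\|$, and $\|\nabla_uf_i\|\le C$. This proves (a).

For (b), $f_i$ is $C$-Lipschitz in $u$. The function $-H_i(t_i^L)$ is concave in $u$, so it lies below its tangent at $u$, whose slope is at most $Ce^{C\|u\|}$. $\blacksquare$

**Proof of Lemma A.2.** In the coordinates $(\vartheta,\alpha,u)$, and up to a constant, (3.1) is
$$
\sum_i\Big\{l_i(\vartheta,u_i)-\tfrac k2(u_i-\tilde u_i)^\top W_i^{-1}(u_i-\tilde u_i)-\tfrac12(u_i-\alpha)^\top\Sigma^{-1}(u_i-\alpha)\Big\}.\tag{B.1}
$$
Maximising in $\alpha$ gives $\hat\alpha=\langle\hat u_i\rangle$.

Replacing a single $\hat u_i$ by $\tilde u_i$ cannot increase (B.1). By Lemma A.1(b) and the concavity of the last term,
$$\tfrac k2\,r_i^\top W_i^{-1}r_i\le\big\{G(\tilde u_i)+\|\Sigma^{-1}(\tilde u_i-\hat\alpha)\|\big\}\|r_i\| .$$
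Since the $W_i$ are bounded and $\|u\|\le G(u)$, it follows that
$$k\|r_i\|\le C\{G(\tilde u_i)+\|\hat\alpha\|\}.\tag{B.2}$$
Thus $\|\hat\alpha\|\le\langle\|\tilde u_i\|+\|r_i\|\rangle\le C\langle G(\tilde u_i)\rangle+C\|\hat\alpha\|/k$. For large $k$ this gives $\|\hat\alpha\|\le C\langle G(\tilde u_i)\rangle$. Substitute into (B.2), take fourth powers, average, and apply Jensen's inequality. $\blacksquare$

**Proof of Proposition 4.2.** Strong laws under the joint distribution hold $\mathbb P_*$-almost surely for almost every $\kappa^*$, by Fubini's theorem. In particular $G_i=G(u_i^*)$ satisfies $\langle G_i^4\rangle=O(1)$, and $\bar\kappa\to0$.

*Part (a).* Since $G(\tilde u_i)\le G_ie^{C_0\|e_i\|}$, we have $\mathbb E_*\langle G(\tilde u_i)^4\rangle=O(1)$. Put $\Delta_i=\hat u_i-u_i^*=e_i+r_i$ and $\bar\Delta=\langle\Delta_i\rangle$. Lemma A.2 gives
$$\langle\|r_i\|^4\rangle=O_P(k^{-4}),\qquad\langle\|\Delta_i\|^4\rangle=O_P(k^{-2}),\tag{B.3}$$
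$$\hat\alpha=\alpha^*+\bar\kappa+\bar\Delta,\qquad\hat\kappa_i=\kappa_i^*-\bar\kappa+\Delta_i-\bar\Delta .\tag{B.4}$$
Part (a) follows.

*Part (b): preliminaries.* By (B.3), $\max_i\|\Delta_i\|^4=O_P(n/k^2)=o_P(1)$. We may therefore work on the event $\max_i\|\Delta_i\|\le1$. On it, the derivatives in Lemma A.1(a) are bounded by $CG_i$ along the segment from $u_i^*$ to $\hat u_i$. Averages weighted by $G_i$ will be bounded using (B.3) and the Cauchy–Schwarz inequality.

Independent censoring gives $\mathbb E_*\exp\{l_i(\vartheta,u)-l_i(\vartheta^*,u_i^*)\}=1$ for all $(\vartheta,u)$. Lemma A.1(a) allows us to differentiate this identity twice, which yields
$$\mathbb E_*s_i=0,\qquad\mathbb E_*\nabla_ul_i(\vartheta^*,u_i^*)=0,\qquad\nabla^2L(\vartheta^*)=-J.\tag{B.5}$$

*The survival parameters.* The estimate $\hat\vartheta$ maximises
$$\hat L(\vartheta)=\langle l_i(\vartheta,\hat u_i)-l_i(\vartheta^*,u_i^*)\rangle .$$
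Replacing $\hat u_i$ by $u_i^*$ changes $\hat L$ and $\nabla^2\hat L$ by at most $C\langle G_i\|\Delta_i\|\rangle=o_P(1)$. After this replacement they converge to $L$ and $\nabla^2L$ by the strong law. The convergence is uniform on $\Theta$, because their Lipschitz constants are at most $C\langle G_i\rangle=O(1)$. Hence $\hat\vartheta-\vartheta^*=o_P(1)$ by A.3(4), and with probability tending to one,
$$0=\nabla\hat L(\hat\vartheta)=\nabla\hat L(\vartheta^*)-\{J+o_P(1)\}(\hat\vartheta-\vartheta^*).$$

Let $A_i=\nabla_\vartheta\nabla_u^\top l_i(\vartheta^*,u_i^*)$. A Taylor expansion in $u$ gives
$$\nabla\hat L(\vartheta^*)=\langle s_i\rangle+\langle A_ie_i\rangle+O\big(\langle G_i(\|r_i\|+\|\Delta_i\|^2)\rangle\big).$$
The $e_i$ are centred and independent of one another and of the $A_i$, so $\mathbb E_*\|\langle A_ie_i\rangle\|^2=O(1/N)$. The remainder is $O_P(1/k)$. Both terms are $o_P(n^{-1/2})$, and therefore
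$$\sqrt n(\hat\vartheta-\vartheta^*)=\{J^{-1}+o_P(1)\}\{\sqrt n\langle s_i\rangle+o_P(1)\}.\tag{B.6}$$
Under $\mathbb P_*$ the $s_i$ are independent and centred, with $\langle\mathbb E_*s_is_i^\top\rangle\to J$ and $\langle\mathbb E_*\|s_i\|^3\rangle=O(1)$. Lyapunov's central limit theorem gives $\sqrt n\langle s_i\rangle\xrightarrow{d}\mathcal N(0,J)$.

*The longitudinal fixed effects.* Stationarity of (B.1) in $u_i$ reads
$$kr_i=W_i\{\nabla_ul_i(\hat\vartheta,\hat u_i)-\Sigma^{-1}\hat\kappa_i\}.$$
Put $v_n=\langle W_i\Sigma^{-1}(\kappa_i^*-\bar\kappa)\rangle$. Averaging and using (B.4), we obtain
$$k\langle r_i\rangle=\langle W_i\nabla_ul_i(\vartheta^*,u_i^*)\rangle-v_n+O\big(\langle G_i(\|\hat\vartheta-\vartheta^*\|+\|\Delta_i\|)\rangle\big).$$
The first term is $O_P(n^{-1/2})$ by (B.5) and independence. The last is $O_P(n^{-1/2}+k^{-1/2})=o_P(n^{-1/4})$. Unconditionally, $v_n$ is a centred Gaussian vector with covariance $O(1/n)$. Hence $\sum_n\mathbb E\|n^{1/4}v_n\|^6<\infty$, and $v_n=o(n^{-1/4})$ for almost every $\kappa^*$.

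It follows that $\sqrt N\langle r_i\rangle=\sqrt{n/k}\;o_P(n^{-1/4})=o_P(1)$. By (B.4),
$$\sqrt N(\hat\alpha-\alpha^*-\bar\kappa)=\sqrt N\langle e_i\rangle+o_P(1).$$
The vector $\sqrt N\langle e_i\rangle$ has the law $\mathcal N(0,\langle W_i\rangle)$ and is independent of the $s_i$. Together with (B.6), this proves (b). $\blacksquare$

**Proof of Proposition 4.3.**

*Part (a).* The criterion $\mathbb E_*l$ depends on $(\alpha^*,\kappa^*)$ only through the $u_i^*$. So $\alpha_n^\circ=T_n(u_1^*,\dots,u_n^*)$ for a measurable function $T_n$ that does not involve $\alpha^*$; set $T_n=0$ where there is no maximiser. Let $P_a$ be the law of $n$ independent $\mathcal N(a,\Sigma)$ vectors, and put $\eta=\frac14\|\Sigma^{-1}\|^{-1/2}$. If (4.2) holds at $\alpha^*=a$, then $a$ belongs to one of the Borel sets
$$\mathcal E_j=\big\{a:\ P_a(\sqrt n\|T_n-a\|<\eta)\ge\tfrac34\text{ for all }n\ge j\big\}.$$

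Suppose that some $\mathcal E_j$ has positive measure. By Steinhaus's theorem, the difference set of a set of positive Lebesgue measure contains a neighbourhood of zero. So for large $n$ there are $a,a'\in\mathcal E_j$ with $\|a-a'\|=2\eta/\sqrt n$. The event $\{\sqrt n\|T_n-a\|<\eta\}$ then has probability at least $3/4$ under $P_a$ and at most $1/4$ under $P_{a'}$. But Pinsker's inequality bounds the total variation distance between these laws by
$$\tfrac12\{n(a-a')^\top\Sigma^{-1}(a-a')\}^{1/2}\le\tfrac14 .$$
This contradiction shows that every $\mathcal E_j$ is null.

*Part (b).* If (4.2) held, then $\vartheta_n^\circ\in\Theta$ for large $n$. Up to a constant, $\mathbb E_*l$ has the form (B.1), with $u_i^*$ in place of $\tilde u_i$ and $\mathbb E_*\{l_i-l_i(\vartheta^*,u_i^*)\}$ in place of $l_i$. The latter function inherits Lemma A.1(b). The proof of Lemma A.2 therefore applies, and gives
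$$\alpha_n^\circ=\alpha^*+\bar\kappa+O(1/k).$$
With (4.2) and $\sqrt n/k\to0$, this forces $\sqrt n\,\bar\kappa\to0$ almost surely. That is impossible, since $\sqrt n\,\bar\kappa\sim\mathcal N(0,\Sigma)$ for every $n$.

*Part (c).* The means $b\sqrt{n/k}$ are bounded, so we can choose $c$ for which the normal probability in (4.1) is at least $3/4$ for all $n$. Since $n/k^2\to0$, Proposition 4.2(b) applies, and its first coordinate gives
$$\mathbb P_*\{\sqrt N(\hat\zeta-\zeta^*)\le c\}\le\mathbb P_*\{\sqrt n(\hat\vartheta_1-\vartheta_1^*)\le c_1/\sqrt k\}\to\tfrac12 .$$
So (4.1) fails. The restriction to $\Theta$ does not cause this failure. An unrestricted maximiser satisfying (4.1) would be consistent, so with probability tending to one it would also be a maximiser over $\Theta$. $\blacksquare$
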